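\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Rank Gap between Reachability and Observability of Nonuniformly Sampled Discrete Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observability rank of a minimal linear SISO system of order $n$ is studied, when the system is read at $n$ instants that make it reachable. Suppose that the spread of the real parts of the eigenvalues, times the length of the sampling window, is at most one, and that the modal reachability matrix has condition number at most $\kappa$. Over all orders, the largest possible ratio of $n$ to the observability rank is then $\Theta(\log\kappa/\log\log\kappa)$. Without these two restrictions the rank is still at least $n^{1/3}$. For every large $n$, a stable system and an asymptotically uniform sampling sequence are also constructed for which any $n$ instants give reachability, while all the output samples together have rank $O(n\log\log n/\log n)$.
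\end{abstract}

\section{Introduction}

Under uniform impulse sampling, a minimal single-input single-output system keeps or loses reachability and observability together \cite{KHN}. For nonuniform sampling, the literature gives admissible instants \cite{Troch}, patterns that preserve both properties \cite{Kreisselmeier}, and numbers of samples that suffice for state reconstruction \cite{Wang}, \cite{Baranowski}.

F\'uster-Sabater \cite{Fuster} proposed a single determinant as a test for both properties, and concluded that they cannot be separated. However, duality reverses time. The determinant tests observability at the reflected instants, which is where the output is read in the detailed derivation \cite{FG}. If input and output share the same instants, two matrices are involved. For undamped modes they are complex conjugates and have equal rank (compare \cite[Corollary 2]{Pesavento}). For general modes, we know of no earlier bound on how far their ranks can differ.

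This note shows that a reachable system can have all but a vanishing fraction of its dimensions unobservable. Theorem~1 gives the exact order of the loss in terms of the condition number of the matrix tested in \cite{Fuster}, when the modal envelopes drift apart by at most a factor $e$ over the window. Theorem~2 shows, with no claim on conditioning, that the loss can persist along an infinite, nearly uniform sequence, and also with a data hold. Both results use specially chosen instants. Theorem~3 gives a larger loss, in a limiting sense, for almost every choice of $n=4^k$ instants.

Some tools come from other fields. The unequal behavior of a lattice simplex under sums and differences is known in additive combinatorics \cite{HRY}, \cite{GHR}. The lower bounds use a low-rank expansion of the kind found in nonuniform Fourier transforms \cite{RT}, and the squared-modulus argument in \cite[Lemma 2.3]{GG}.

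\section{The Rank Gap between Reachability and Observability}

\subsection{Model Description}

Let $(A,b,c)$ be a real minimal SISO realization of order $n$,
\begin{equation}
\dot X(t)=AX(t)+bu(t),\qquad y(t)=cX(t).
\end{equation}
It is called stable if all its eigenvalues have negative real part. Its characteristic modes $\varphi_1,\ldots,\varphi_n$ are the functions $t^ke^{\lambda t}$, where $\lambda$ is an eigenvalue and $k\ge0$ is less than its multiplicity. The real part of the eigenvalue belonging to $\varphi_i$ is denoted by $a_i$, and the imaginary unit by $\jj$.

Impulses are applied, and the output is read, at $t_0<\cdots<t_{n-1}$. With $\alpha_m=t_{n-1}-t_{n-m-1}$ as in \cite{Fuster}, put
\begin{equation}
\Phi=[\varphi_i(\alpha_m)],\qquad \Psi=[\varphi_i(-\alpha_m)]\qquad(i=1,\ldots,n;\ m=0,\ldots,n-1).
\end{equation}
By minimality, the components of $e^{At}b$ form a basis of the span of the modes, and so do those of $ce^{At}$. Hence the system is $n$-reachable if and only if $\det\Phi\neq0$, which is the criterion of \cite{Fuster}. On the other hand, the observability rank is
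\begin{equation}
r=\rank[ce^{At_m}]=\rank[ce^{-A\alpha_m}]=\rank\Psi .
\end{equation}
The initial states that the samples cannot distinguish from zero form a subspace of dimension $n-r$.

Two parameters of an $n$-reachable system will be used:
\begin{equation}
\kappa=\cond\Phi=\|\Phi\|\,\|\Phi^{-1}\|,\qquad L=(\max_i a_i-\min_i a_i)(t_{n-1}-t_0).
\end{equation}
Here the matrix norm is the spectral norm. Neither parameter depends on the state coordinates.

\subsection{The Observability Problem}

Assume that $\Phi$ is invertible. The two matrices are linked by
\begin{equation}\label{link}
\overline{\varphi_i(\alpha)}=\pm\, e^{2a_i\alpha}\varphi_i(-\alpha),
\end{equation}
where the sign depends only on $i$.

First, subtract from the $a_i$ and from the $\alpha_m$ the midpoints of their ranges, obtaining $a_i'$ and $\alpha_m'$. The matrices $D=\diag(a_i')$ and $E=\diag(\alpha_m')$ satisfy $2\|D\|\|E\|=L/2$. Define
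\[
Y=\big[\,\overline{\varphi_i(\alpha_m)}\,e^{-2a_i'\alpha_m'}\big].
\]
The difference $a_i\alpha_m-a_i'\alpha_m'$ is a function of $i$ plus a function of $m$. By (\ref{link}), $Y$ is therefore $\Psi$ with rescaled rows and columns, and it has rank $r$. Expanding the exponential gives
\begin{equation}\label{series}
Y=\sum_{l\ge0}\frac{(-2)^l}{l!}D^l\,\overline\Phi\,E^l,\qquad
\overline\Phi=\sum_{l\ge0}\frac{2^l}{l!}D^l\,Y E^l .
\end{equation}
The first series shows that $\|Y\|\le e^{L/2}\|\Phi\|$. If $qr<n$, the first $q$ terms of the second series add up to a singular matrix. The least singular value of $\Phi$ is then at most the norm of the remainder:
\begin{equation}\label{tail}
\|\Phi^{-1}\|^{-1}\le\|Y\|\sum_{l\ge q}\frac{(L/2)^l}{l!}\le e^{L}\,\frac{(L/2)^q}{q!}\,\|\Phi\| .
\end{equation}

\medskip
\textit{Lemma 1:} Every $n$-reachable minimal realization satisfies $r\ge n^{1/3}$ and
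\begin{equation}\label{lower}
q!\le\kappa\,e^{L}(L/2)^q\qquad\text{for each integer } q \text{ with } 1\le q<n/r .
\end{equation}

\textit{Proof:} Inequality (\ref{lower}) is (\ref{tail}). For the other bound, let $g$ be the number of distinct real parts. By (\ref{link}), the rows of $\Psi$ with a given real part are independent, because those of $\Phi$ are. Thus $n\le gr$.

The entrywise squared modulus of a row $(e^{-\lambda\alpha_m})_m$ is $(e^{-2a\alpha_m})_m$, with $a=\operatorname{Re}\lambda$. The $g$ vectors so obtained are independent, since a nontrivial combination of $g\le n$ distinct real exponentials has fewer than $g$ real zeros. They lie in the span of the $r^2$ entrywise products $v\bar w$, where $v$ and $w$ run over a basis of the row space of $\Psi$. Hence $g\le r^2$ and $n\le r^3$. \hfill$\square$

\medskip
Note that multiple eigenvalues are allowed in Lemma~1.

\subsection{An Auxiliary Family of Polynomials}

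Fix integers $s\ge8$ and $n\ge s^{2s}$. Take variables $z=(z_0,\ldots,z_s)$ and put
\[
\sigma=z_1+\cdots+z_s .
\]
The norm of a Laurent polynomial will be the Euclidean norm of its coefficients. Let $S$ be the set of nonnegative integer vectors $\beta=(\beta_0,\ldots,\beta_s)$ with
\begin{equation}
\beta_0<K,\qquad \beta_1+\cdots+\beta_s\le s^2,\qquad \beta_1\beta_2\cdots\beta_s=0 .
\end{equation}
The integer $K$ only adjusts the size of $S$. We shall see that the polynomials $\sigma^lz^{\beta}$, for $0\le l<s$ and $\beta\in S$, span a small space, while the $\sigma^lz^{-\beta}$ are independent.

First, we count. With $B=\binom{s^2+s}{s}$, we have $|S|=K\big(B-\binom{s^2}{s}\big)$ and
\begin{equation}\label{count}
\frac1B\binom{s^2}{s}\le\Big(1+\frac1s\Big)^{-s}\le\frac12,\qquad
\frac1B\binom{s^2+2s}{s}\le\Big(1+\frac1s\Big)^{s}\le e .
\end{equation}
Moreover, $B\le(e(s+1))^s\le(0.4\,s^2)^s\le n/(8s)$. Choose the largest $K$ for which $|S|\le n/s$. Then
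\begin{equation}\label{size}
\frac{7n}{8s}\le|S|\le\frac ns .
\end{equation}
For $l<s$, the polynomial $\sigma^lz^\beta$ has degree less than $K$ in $z_0$ and at most $s^2+s$ in the other variables. By (\ref{count}), the number of monomials with these degrees is
\begin{equation}\label{dim}
K\binom{s^2+2s}{s}\le2e|S|\le\frac{6n}{s}.
\end{equation}

Next, let $\mathcal G$ be the span of the monomials $z^{-\beta}$, $\beta\in S$. For each $\beta\in S$ fix an index $k(\beta)\ge1$ with $\beta_{k(\beta)}=0$. For a Laurent polynomial $P$ and $0\le l<s$, define
\[
\pi_lP=\sum_{\beta\in S}\big(\text{coefficient of } z_{k(\beta)}^{\,l}z^{-\beta}\text{ in }P\big)\,z^{-\beta}.
\]
Different $\beta$ select different monomials, so $\|\pi_lP\|\le\|P\|$.

Let $G\in\mathcal G$, and expand $\sigma^h$ into $s^h$ products of $h$ variables. Since $G$ has no positive exponent, a product can contribute to the coefficient of $z_{k(\beta)}^{\,l}z^{-\beta}$ in $\sigma^hG$ only if it contains $z_{k(\beta)}$ at least $l$ times. For $h<l$ there is no such product, and for $h=l$ there is only $z_{k(\beta)}^{\,l}$. Therefore
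\begin{equation}\label{tri}
\pi_l(\sigma^hG)=0\quad(h<l),\qquad \pi_l(\sigma^lG)=G .
\end{equation}
For $l<h<s$, the number of products containing some variable at least $l$ times is at most $s\binom hl s^{h-l}\le s^{3(h-l)}$. Multiplication by a monomial preserves the norm, so
\begin{equation}\label{off}
\|\pi_l(\sigma^hG)\|\le s^{3(h-l)}\|G\| .
\end{equation}

\medskip
\textit{Lemma 2:} Let $s\ge8$, $n\ge s^{2s}$, and let $S$ be as above.
\begin{enumerate}
\item[(a)] The polynomials $\sigma^lz^\beta$, for $0\le l<s$ and $\beta\in S$, span a space of dimension at most $6n/s$.
\item[(b)] If $P=\sum_{l=0}^{s-1}\sigma^lG_l$ with $G_l\in\mathcal G$, then $\|G_l\|\le(2s^3)^{s-1-l}\|P\|$.
\end{enumerate}

\textit{Proof:} Part (a) is (\ref{dim}). From (\ref{tri}) and (\ref{off}),
\[
\|G_l\|\le\|P\|+\sum_{h>l}s^{3(h-l)}\|G_h\| .
\]
Part (b) follows by induction on $d=s-1-l$, because
\[
1+\sum_{i=1}^{d}s^{3i}(2s^3)^{d-i}=1+s^{3d}(2^d-1)\le(2s^3)^d. \tag*{$\square$}
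\]

\subsection{The Reachability Problem}

Let $n$ now be even and put $p=n/2$. The polynomials are turned into a well conditioned sampled system in three steps.

\medskip
\textit{Step 1: choice of evaluation points.} Put $\eta=1/(8s^2)$. By (\ref{size}), there is a set $\mathcal I$ of $p$ pairs $(l,\beta)$, with $0\le l<s$ and $\beta\in S$, that contains $(0,0)$. Consider
\begin{equation}
f_{l\beta}(z)=(1+\eta\sigma)^l z^{-\beta},\qquad P=\sum_{(l,\beta)\in\mathcal I}\xi_{l\beta}f_{l\beta},
\end{equation}
for an arbitrary vector $\xi\in\mathbb C^p$. Write $P=\sum_l\sigma^lG_l$ with $G_l\in\mathcal G$. The coefficients $\xi$ are recovered by expanding $\sigma^l=\eta^{-l}\big((1+\eta\sigma)-1\big)^l$. Since $2/\eta\le2s^3\le s^4$, Lemma~2(b) gives
\begin{equation}\label{xi}
\|\xi\|\le\sum_{l=0}^{s-1}(2/\eta)^l\|G_l\|\le s(2s^3)^{s-1}\|P\|\le s^{4s-3}\|P\| .
\end{equation}
In particular, the $f_{l\beta}$ are independent on the torus $|z_0|=\cdots=|z_s|=1$.

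Take Fekete points, that is, points $z^{(1)},\ldots,z^{(p)}$ of the torus that maximize the modulus of the determinant of $M=[f_{l\beta}(z^{(i)})]$. The maximum is positive. By Cramer's rule, the row $(f_{l\beta}(z))$ at any point of the torus is a combination of the rows of $M$ with coefficients of modulus at most one. Together with Parseval's identity, this gives
\[
\|P\|\le\max_{\text{torus}}|P|\le\sqrt p\,\|M\xi\| .
\]
The entries of $M$ have modulus at most $(1+\eta s)^s<2$, so $\|M\|\le 2p$. From (\ref{xi}),
\begin{equation}\label{condM}
\cond M\le2p^{3/2}s^{4s-3}.
\end{equation}

\medskip
\textit{Step 2: choice of eigenvalues and instants.} Let $N$ be a large integer and put $\tau_k=N^{-k-1}$ for $k=0,\ldots,s$. Write $z_k^{(i)}=e^{2\pi\jj\theta_{ik}}$ with $0\le\theta_{ik}<1$, and define the integers
\[
\nu_i=\sum_{k=0}^s\lfloor N\theta_{ik}\rfloor N^k .
\]
Modulo one, $\nu_i\tau_k$ is within $1/N$ of $\theta_{ik}$.

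The continuous map
\[
\mu\longmapsto\log\Big(1+\eta\sum_{k=1}^se^{(2\pi\jj\nu_i+\mu)\tau_k}\Big)
\]
sends the disc $|\mu|\le1/(2s)$ into itself. Indeed, the term added to $1$ has modulus at most $2\eta s=1/(4s)$, and $|\log(1+w)|\le2|w|$ for $|w|\le1/2$. By Brouwer's theorem there is a fixed point $\mu_i$. Put $\lambda_i=2\pi\jj\nu_i+\mu_i$ and $x_k^{(i)}=e^{\lambda_i\tau_k}$. Then
\begin{equation}\label{exact}
e^{\lambda_i}=1+\eta\,\sigma(x^{(i)}),\qquad|\operatorname{Re}\lambda_i|\le\frac1{2s},\qquad x^{(i)}\to z^{(i)}\quad(N\to\infty).
\end{equation}

Take the instants
\[
t_{l\beta}=\beta\cdot\tau-l,\qquad(l,\beta)\in\mathcal I .
\]
The latest of them, $t^*$, tends to $0$ as $N\to\infty$, and the window has length less than $s$ for large $N$. Let $\Phi_0$ and $\Psi_0$ be the $p\times p$ matrices with entries $e^{\lambda_i(t^*-t_{l\beta})}$ and $e^{-\lambda_i(t^*-t_{l\beta})}$. By (\ref{exact}),
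\begin{align}
\Phi_0&=\big[e^{\lambda_it^*}f_{l\beta}(x^{(i)})\big],\\
\Psi_0&=\big[e^{-\lambda_i(t^*+s-1)}\big(1+\eta\sigma(x^{(i)})\big)^{s-1-l}(x^{(i)})^\beta\big].
\end{align}
Since $|e^{\lambda_it^*}|\to1$, we have $\cond\Phi_0\to\cond M$. By Lemma~2(a),
\begin{equation}\label{rank0}
\rank\Psi_0\le6n/s .
\end{equation}
This bound holds for each $N$, and not only in the limit. We now fix a large $N$.

\medskip
\textit{Step 3: passage to a real stable system.} Let $\Omega$ be large and put $\delta=\pi/(2\Omega)$. Take as eigenvalues the numbers $\lambda_i+\jj\Omega$ and their conjugates, and as instants the $t_{l\beta}$ and the $t_{l\beta}-\delta$. Let $U=\diag(e^{\jj\Omega(t^*-t_{l\beta})})$, which is unitary. Since $e^{\jj\Omega\delta}=\jj$ and $e^{\lambda_i\delta}\to1$, up to the order of the columns
\begin{equation}
\Phi=\begin{bmatrix}\Phi_0U&0\\0&\overline{\Phi_0U}\end{bmatrix}
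\begin{bmatrix}I&\jj I\\I&-\jj I\end{bmatrix}+o(1)\qquad(\Omega\to\infty).
\end{equation}
The second factor is $\sqrt2$ times a unitary matrix, so $\cond\Phi\to\cond\Phi_0$. Each of the four blocks of $\Psi$ is $\Psi_0$ or $\overline{\Psi_0}$ with rescaled rows and columns. Hence $r\le24n/s$ by (\ref{rank0}).

Finally, subtract $1/s$ from every eigenvalue. The real parts then lie in $[-3/(2s),-1/(2s)]$. For large $\Omega$ the window is still shorter than $s$, so $L\le1$. The shift leaves $r$ unchanged and multiplies the columns of $\Phi$ by numbers in $[1/e,1]$. For $N$ and $\Omega$ large enough, (\ref{condM}) therefore gives $\kappa\le6p^{3/2}s^{4s-3}$.

\medskip
\textit{Lemma 3:} For every integer $s\ge8$ and every even $n\ge s^{2s}$, there are a real, stable, minimal realization of order $n$ with simple eigenvalues, and $n$ sampling instants, for which the system is $n$-reachable and
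\begin{equation}
L\le1,\qquad\kappa\le n^{3/2}s^{4s},\qquad r\le24n/s .
\end{equation}

\textit{Proof:} The matrix $\Phi$ of Step~3 is invertible, so its $n$ instants are distinct and so are its $n$ eigenvalues $\lambda$. The latter are closed under conjugation. The transfer function $\sum_\lambda(\zeta-\lambda)^{-1}$ thus has a real minimal realization of order $n$, and the bounds were obtained in Step~3. \hfill$\square$

\subsection{General Bound}

Lemmas 1 and 3 agree up to a constant factor.

\medskip
\textit{Theorem 1:} Let $\Gamma(\kappa_0)$ be the supremum of $n/r$ over all orders $n$, all real minimal SISO realizations of order $n$, and all choices of $n$ instants for which the system is $n$-reachable with $L\le1$ and $\kappa\le\kappa_0$. As $\kappa_0\to\infty$,
\begin{equation}
\Big(\frac1{168}-o(1)\Big)\frac{\log\kappa_0}{\log\log\kappa_0}\le\Gamma(\kappa_0)\le\big(1+o(1)\big)\frac{\log\kappa_0}{\log\log\kappa_0}.
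\end{equation}
The lower estimate already holds for stable systems with simple eigenvalues.

\textit{Proof:} If $r<n$, apply (\ref{lower}) with $q=\lceil n/r\rceil-1$. It gives $q!\le e\kappa_0$, and the upper estimate follows from Stirling's formula.

For the lower estimate, let $s$ be the largest even integer with $s^{7s}\le\kappa_0$, so that $s\sim\log\kappa_0/(7\log\log\kappa_0)$. Lemma~3 with $n=s^{2s}$ gives $\kappa\le\kappa_0$ and $n/r\ge s/24$. \hfill$\square$

\medskip
\textit{Corollary:} For large even $n$, the least observability rank of an $n$-reachable real minimal SISO system with $L\le1$ and $\kappa\le n^2$ is
\begin{equation}
\Theta\Big(\frac{n\log\log n}{\log n}\Big).
\end{equation}

\textit{Proof:} Theorem~1 with $\kappa_0=n^2$ bounds $r$ from below. Lemma~3, with the largest $s$ such that $s^{8s}\le n$, gives a system of matching rank. \hfill$\square$

\section{Sampling Sequences That Separate the Two Properties}

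It is natural to ask whether further output samples must recover the missing dimensions. Consider first a 3rd-order realization with eigenvalues $-1$ and $\pm\jj$, sampled at the positive instants where
\begin{equation}
\sin t=e^{-t},\qquad\cos t>0 .
\end{equation}
The free response $\sin t-e^{-t}$ vanishes at all of them, so the system is never observable. Reachability is governed by the reversed modes $e^t$, $\sin t$, $\cos t$. After multiplication by $\sin t$, their samples are those of $1$, $\sin^2t$, $\sin t\cos t$. A nontrivial combination of these functions is a trigonometric polynomial of degree at most one in $2t$, and has at most two zeros in $(0,\pi/2)$. Modulo $2\pi$, the instants are distinct points of that interval. Thus any three of them give reachability.

Lemma~2 extends this example to high orders. Let $s\ge8$ and $n\ge s^{2s}$, with $n$ of either parity. Take positive, rationally independent numbers $\gamma_0,\ldots,\gamma_s$ and substitute
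\[
z_k(t)=e^{-\gamma_kt},\qquad\sigma(t)=\sum_{k=1}^se^{-\gamma_kt},\qquad\rho(t)=\sqrt{1-\sigma(t)^2}.
\]
For large $t$, the function $t-\arcsin\sigma(t)$ increases to infinity. Given a large integer $m_0$, the instants can therefore be defined by
\begin{equation}\label{seq}
t_m-\arcsin\sigma(t_m)=2\pi(m_0+m)\qquad(m=0,1,\ldots).
\end{equation}
They approach a uniform sequence exponentially fast, and at each of them
\begin{equation}\label{phase}
e^{\pm\jj t}=\rho\pm\jj\sigma .
\end{equation}

By (\ref{size}), at least $n$ of the distinct numbers
\begin{equation}\label{spec}
-\beta\cdot\gamma+\jj l,\qquad\beta\in S\setminus\{0\},\quad l\in\mathbb Z,\quad|l|<s,
\end{equation}
are nonreal. Choose $\lfloor n/2\rfloor$ conjugate pairs among them, and one real number if $n$ is odd. Let $(A,b,c)$ be a real minimal realization with this spectrum. It is stable.

\medskip
\textit{Observability.} By (\ref{phase}) and $\rho^2=1-\sigma^2$, each mode agrees on the whole sequence with a combination of the functions $\sigma^hz^\beta$ and $\rho\sigma^hz^\beta$, where $0\le h<s$ and $\beta\in S$. Lemma~2(a) gives
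\begin{equation}\label{rinf}
r_\infty:=\rank[ce^{At_m}]_{m\ge0}\le12n/s .
\end{equation}

\textit{Reachability.} On the sequence, the reversed mode $e^{-\lambda t}$ of the eigenvalue (\ref{spec}) agrees with
\[
g_{l\beta}(t)=z^{-\beta}(\rho-\jj\sigma)^l .
\]
We first show that the functions $g_{l\beta}$, for $|l|<s$ and $\beta\in S$, are independent on every half-line $[T,\infty)$ with $T$ large. This family includes $g_{00}=1$.

The exponentials $e^{-\jj l\theta}$, $|l|<s$, form a basis of the trigonometric polynomials of degree less than $s$. Another basis consists of $\sin^h\theta$ for $0\le h<s$ and $\cos\theta\sin^h\theta$ for $0\le h<s-1$. A nontrivial relation would thus read $P+\rho Q=0$, where $P$ and $Q$ have the form in Lemma~2(b) and, by that lemma, are not both zero.

Distinct monomials in $z(t)$ have distinct growth rates, so a nonzero Laurent polynomial in $z(t)$ does not vanish for large $t$. Hence $P^2=(1-\sigma)(1+\sigma)Q^2$ as Laurent polynomials, and both $P$ and $Q$ are nonzero. The irreducible factor $1-\sigma$ then has even multiplicity on the left and odd multiplicity on the right, which is impossible.

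Now let $\mathcal H$ be the set of germs at $+\infty$ of the functions $P+\rho Q$, with $P$ and $Q$ real rational functions of $z(t)$. It is closed under differentiation. It is also a field, because $P^2-(1-\sigma^2)Q^2\ne0$ unless $P=Q=0$. Its nonzero elements are analytic and free of zeros for large $t$.

The classical Rolle argument now applies. For each real subspace $V\subset\mathcal H$ of dimension $d\ge1$, there is a half-line on which every nonzero $f\in V$ has fewer than $d$ zeros. For $d=1$ this has just been noted. For $d>1$, fix a nonzero $g\in V$. The derivatives $(f/g)'$ form a subspace of dimension $d-1$, and $d$ zeros of $f$ produce $d-1$ zeros of $(f/g)'$. By induction, on a suitable half-line this forces $f$ to be a multiple of $g$, and then $f=0$.

Let $V$ be the span of the real and imaginary parts of the $g_{l\beta}$ belonging to the chosen spectrum. Then $\dim V=n$ and $\dim(V+\mathbb R)=n+1$. Choose $m_0$ so that all the instants lie in the half-lines associated with these two spaces.

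\medskip
\textit{Theorem 2:} For all integers $s\ge8$ and $n\ge s^{2s}$, the real, stable, minimal system and the sequence (\ref{seq}) constructed above have the following properties.
\begin{enumerate}
\item[(a)] Impulses at any $n$ of the instants give reachability.
\item[(b)] An input held constant on each of the $n$ intervals determined by any $n+1$ of the instants gives reachability.
\item[(c)] The infinite observability matrix has rank $r_\infty\le12n/s$. With the largest admissible $s$, this is $O(n\log\log n/\log n)$.
\end{enumerate}
In the other direction, every minimal SISO system of order $n$, sampled along a sequence $t_m\to+\infty$ and reachable by impulses at some $n$ of its instants, satisfies $n\le r_\infty(r_\infty+1)/2$.

\textit{Proof:} Let $v\neq0$ be a real row vector. By minimality, $ve^{-At}b$ is a nontrivial combination of the reversed modes. It therefore agrees on the sequence with a nonzero element of $V$, and cannot vanish at $n$ instants. This proves (a).

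For instants $t_0'<\cdots<t_n'$, the reachability matrix with a hold has columns
\[
e^{At_n'}A^{-1}\big(e^{-At_m'}-e^{-At_{m+1}'}\big)b\qquad(m=0,\ldots,n-1).
\]
If they were dependent, some function $ve^{-At}b$ with $v\ne0$ would take the same value at all $n+1$ instants. A nonzero element of $V+\mathbb R$ would then have $n+1$ zeros. This proves (b), and (c) is (\ref{rinf}).

For the last statement, list the distinct real parts in decreasing order, and let $n_k$ be the number of modes with the $k$th one. As in Lemma~1, these $n_k$ modes give independent sample sequences. Adjoin one exponential mode for each of the $k-1$ larger real parts. Independence is preserved, since each new sequence grows faster than all those with smaller real part. Thus $n_k\le r_\infty-k+1$, and summing over $k$ gives the bound. \hfill$\square$

\medskip
The 3rd-order example attains this last bound. Note also that replacing $A$ by $-A-\gamma I$, with a scalar $\gamma$ large enough for stability, exchanges the roles of impulse reachability and observability.

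Special instants are no longer needed if the loss of rank is required only up to an arbitrarily small error.

\medskip
\textit{Theorem 3:} Let $n=4^k$ with $k\ge1$, and fix $n$ instants for which $\alpha_1,\ldots,\alpha_{n-1}$ are rationally independent. There is a sequence of real minimal SISO systems of order $n$, with $L\le1$, along which $\Phi$ converges to an invertible matrix and $\Psi$ converges to a matrix of rank at most $\sqrt n$.

\textit{Proof:} Take $\gamma_1,\ldots,\gamma_k>0$ with distinct subset sums and $\alpha_{n-1}\sum_h\gamma_h\le1/4$. The equations
\[
\cos^2\theta_{hm}+4\sin^2\theta_{hm}=2e^{2\gamma_h\alpha_m},\qquad0<|\theta_{hm}|<\pi/2,
\]
determine angles $\theta_{hm}$ up to sign. For $\varepsilon\in\{\pm1,\pm2\}^k$, put
\[
Z_{\varepsilon m}=\prod_{h=1}^k(\cos\theta_{hm}+\jj\varepsilon_h\sin\theta_{hm}).
\]
Expanding the product shows that $\rank[Z_{\varepsilon m}]\le2^k$.

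The reciprocal of the $h$th factor is its conjugate if $|\varepsilon_h|=1$, and its conjugate times $\frac12e^{-2\gamma_h\alpha_m}$ if $|\varepsilon_h|=2$. After a fixed invertible transformation of the rows, column $m$ of $[1/Z_{\varepsilon m}]$ thus becomes $v_m\otimes w_m$, where
\[
v_m=\bigotimes_{h}(\cos\theta_{hm},\sin\theta_{hm}),\qquad w_m=\bigotimes_h(1,e^{-2\gamma_h\alpha_m}).
\]
As the signs of its angles vary, $v_m$ spans $\mathbb R^{2^k}$. If the determinant vanished for every choice of signs, multilinearity would make it vanish for arbitrary vectors $v_m$. However, assigning each coordinate vector to $2^k$ of the indices $m$ turns it into a product of determinants of distinct real exponentials, all nonzero. We can therefore fix signs for which $[1/Z_{\varepsilon m}]$ is invertible.

Let $\gamma(\varepsilon)$ be the sum of the $\gamma_h$ with $|\varepsilon_h|=2$. Then $|Z_{\varepsilon m}/Z_{\varepsilon0}|=e^{\gamma(\varepsilon)\alpha_m}$, and $Z_{-\varepsilon,m}=\overline{Z_{\varepsilon m}}$. By Kronecker's theorem, the curve $\omega\mapsto(e^{\jj\omega\alpha_m})_{m\ge1}$ is dense in the torus. Hence there are sequences of frequencies $\omega_\varepsilon=-\omega_{-\varepsilon}$ such that
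\[
e^{(\gamma(\varepsilon)+\jj\omega_\varepsilon)\alpha_m}\to Z_{\varepsilon m}/Z_{\varepsilon0}\qquad\text{for all }\varepsilon,m .
\]
With the eigenvalues $-\gamma(\varepsilon)-\jj\omega_\varepsilon$, we obtain $\Psi\to[Z_{\varepsilon m}/Z_{\varepsilon0}]$, $\Phi\to[Z_{\varepsilon0}/Z_{\varepsilon m}]$ and $L\le1/4$. The eigenvalues are closed under conjugation, and they are distinct as soon as $\Phi$ is invertible. Real minimal realizations then exist as in Lemma~3. \hfill$\square$

\section{Conclusions}

When input and output share the same nonuniform instants, the determinant condition of \cite{Fuster} does not guarantee that any fixed fraction of the state is observable. For $L\le1$, the fraction guaranteed by a condition number at most $\kappa$ is of exact order $\log\log\kappa/\log\kappa$. A vanishing fraction can also occur along an infinite, asymptotically uniform sequence. The constructions are asymptotic, and their constants have not been optimized.

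With no restriction on $\kappa$ and $L$, the order of the least rank remains open. For $n$ samples it lies between $n^{1/3}$ and $O(n\log\log n/\log n)$. By Theorem~3, a lower bound that depends only on $n$ and also holds for limits of the sampled matrices cannot exceed $\sqrt n$ when $n=4^k$.

\end{document}
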